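# MS-TS: Near-Optimal Regret for Contextual Bandits with Inexact Prior-Data Fitted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) return approximate posterior predictive distributions, which the PFN-TS algorithm of Tan et al. uses to explore in contextual bandits. Its regret bound charges the worst-case sampler error once for every remaining round. We show that PFN-TS can have linear Bayesian regret even when the network is exact. We then propose multiscale Thompson sampling (MS-TS), which examines simulated continuations of the data at geometrically spaced scales. For every prior on bounded rewards, its regret is $O(\sqrt{KT\gamma_T})+\tilde O(\sqrt T+T\sqrt{K\ell})$. Here $K$ is the number of arms, $\gamma_T$ is the information gain, and $\ell$ is the network's average excess log-loss. For binary rewards, a second sampler uses $O(\log t)$ forward passes per arm in round $t$ and pays $O(KT\eta\log T)$ for an average error $\eta$ in the predictive mean. Both approximation terms are optimal up to the logarithms. Neither sampler needs to know $T$, $\gamma_T$, or the accuracy of the network.

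## 1 Introduction

A contextual bandit learner repeatedly sees a context, chooses one of $K$ arms, and observes the reward of that arm only. Thompson sampling (TS) makes the choice by maximizing a posterior draw of the mean rewards. Its Bayesian regret over $T$ rounds is $O(\sqrt{KT\gamma_T})$, where $\gamma_T$ measures how much can be learned about the reward function [2, 3]. PFNs [4] make very rich priors usable, but they expose only an approximation to the posterior predictive distribution (PPD). How much regret must this approximation cost?

Tan et al. [1] give one answer. Their algorithm, PFN-TS, draws Gaussian scores whose variance is estimated from past changes in the predictive mean, by a procedure called SubCLT. Their main result [1, Theorem 2] is

$$
\mathbb E[\mathrm{Regret}_T^{\mathrm{PFN}}]\le \mathbb E[\mathrm{Regret}_T^{\mathrm{TS}}]+2B_R\sum_{t=1}^T(T-t+1)\varepsilon_t. \tag{1}
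$$

Here $2B_R$ bounds the reward gaps, and $\varepsilon_t$ is the largest total variation distance, over all contexts and histories, between the two action distributions. They bound the first term by the information gain. Their bound on $\varepsilon_t$ multiplies the network's error by the square root of the sample size and adds a Gaussian approximation error. Samplers that simulate future rewards avoid the Gaussian approximation [5, 6, 7], but their guarantees either assume an exact model or lose a polynomial factor in its error.

In this work, we determine the cost of an inexact network up to a logarithmic factor. Our bound has no factor $T-t+1$, no factor of the sample size, and no Gaussian approximation term. It uses average errors in place of suprema, and it allows dependent arms and joint encoding, which (1) does not cover. It requires a new sampler, and we prove that PFN-TS itself cannot satisfy such a bound.

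The table compares the guarantees for fixed $K$ when every one-step prediction has excess log-loss at most $\ell$. The first row takes the SubCLT variance estimates to be of order one.

| Result | Regret due to approximation | Passes per arm and round |
|---|---|---|
| Tan et al. [1] | $T^{5/2}\sqrt\ell$, plus a term that remains at $\ell=0$ | $O(\log T)$ |
| Zhang et al. [5] | $T^{3/2}\sqrt\ell$ | $O(T)$ |
| Wen et al. [6], no contexts | $T\ell^{1/4}$ | $O(\ell^{-1/2})$ |
| Valdettaro et al. [7] | analyzed for $\ell=0$ | $O(T)$ |
| **Theorem 2(a)**, bounded rewards | $T\sqrt{\ell\log T}$ | $O(T)$ |
| **Theorem 2(b)**, binary rewards | $T\sqrt\ell\,\log T$ | $O(\log T)$ |
| **Proposition 3**, lower bound | $T\sqrt\ell$ | any number |

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2 Posterior Scores from Inexact Predictives

### 2.1 Predictive error

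Fix a dataset $\mathcal D$ and a query $x$. Under the posterior, the response law at $x$ is a random distribution on $[0,1]$. Let $\theta$ be its mean, and write $\nu$, $\mu$, and $v$ for the law, mean, and variance of $\theta$. Let $Y_1,Y_2,\dots$ be conditionally i.i.d. draws from the response law, and let $P$ be the joint law of $(\theta,Y_1,Y_2,\dots)$.

After $(x,Y_1),\dots,(x,Y_i)$ are appended to $\mathcal D$, let $p_i$ be the exact PPD at $x$ and let $\hat p_i$ be the network's output. Both are distributions on $[0,1]$, with means $m_i$ and $\hat m_i$. For a look-ahead length $n=4^J$, define

$$
\ell=\max_{0\le i\le n}\mathbb E_P\,\mathrm{KL}(p_i\,\|\,\hat p_i),\qquad 
\eta=\max_{0\le i\le n}\mathbb E_P|\hat m_i-m_i|. \tag{2}
$$

Thus $\ell$ is the excess log-loss on continuations drawn from the model. Pinsker's inequality gives $\eta\le\sqrt{\ell/2}$. We assume no martingale property, exchangeability, or central limit theorem for the network.

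### 2.2 Admissible scores

A score need not be close to a posterior draw. It suffices that it spreads no more than Chebyshev's inequality allows, and that it reaches high values about as often as $\theta$ does.

**Definition 1 (Admissibility).** Let $\lambda\ge1$. Let $\xi\ge0$ be jointly distributed with a score $\tilde r$, and let $\xi'\ge0$ be jointly distributed with $\theta$. The score is *$\lambda$-admissible with shifts $\xi,\xi'$ and slack $\epsilon$* if there are functions $\delta,\delta'\ge0$ with $\int\delta+\int\delta'\le\epsilon$ such that

$$
\Pr(|\tilde r-\mu|>u+\xi)\le \lambda v/u^2+\delta(u)\quad\text{for all }u>0, \tag{U}
$$

$$
\Pr(\theta>y+\xi')\le\lambda\Pr(\tilde r>y)+\delta'(y)\quad\text{for all }y\in\mathbb R. \tag{L}
$$

### 2.3 Two multiscale samplers

**ClipRoll.** Fix $L\ge1$. Simulate $Y_1,\dots,Y_n$ from the network at $x$, appending each draw before making the next. Let $\bar Y_k$ be the average of the first $k$ draws. Put $W_1=Y_1$. For $k=1,2,4,\dots,n/2$, let $W_{2k}$ be the point of
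$$\big[W_k-\sqrt{L/k},\;W_k+\sqrt{L/k}\big]$$
closest to $\bar Y_{2k}$. Return $\tilde r=W_n$. This takes $n$ forward passes.

With an exact network the clipping is almost never active. With an inexact one, the simulation departs from the model by step $k$ with probability of order $k\ell$, and clipping limits the resulting displacement to order $\sqrt{L/k}$. Summing over scales gives $\sqrt{L\ell}$ for every $n$.

**Probe.** This sampler is for binary responses. Compute $\hat\mu=\hat m_0$. We describe the case $\hat\mu\le1/2$; otherwise use $1-\hat\mu$ and exchange zeros and ones in step 1. Independently for $j=0,\dots,J$, with $g_j=2^{-j}$:

1. Build a string of pseudo-responses.
   - If $g_j\ge\hat\mu/2$, take $k=\lceil1/(8g_j)\rceil$ zeros.
   - If $g_j<\hat\mu/2$, put $k=\lceil\hat\mu/g_j^2\rceil$ and draw $Z$ uniformly from the integers $z$ with $|z/k-\hat\mu|\le g_j$. Take $Z$ ones and $k-Z$ zeros in uniformly random order.
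2. Append the string to $\mathcal D$ at $x$, and let $\hat\mu_j$ be the new predictive mean at $x$.
3. Mark scale $j$ with probability $\min\{1,|\hat\mu_j-\hat\mu|/g_j\}$.

Return $\tilde r=\hat\mu+G$, where $G$ is the largest marked $g_j$, or $0$ if none is marked. This takes $J+2$ forward passes, and every string has length at most $n$. The score is an optimistic perturbation of the mean and does not approximate a posterior draw. The reason it works is that posterior mass $w$ at distance $g$ forces the exact mean to respond by order $gw$.

**Theorem 1 (Multiscale scores).** *For every prior, dataset, query, and network, the following hold.*

*(a) ClipRoll is $2$-admissible with slack at most $6ne^{-2L}$. Each shift has the form $\sqrt{L/n}+12\sqrt{L/\tau}$, for a random $\tau\in\{1,2,4,\dots,n,\infty\}$ with $\Pr(\tau\le k)\le12k\ell$ for all $k$.*

*(b) For binary responses, Probe is $C$-admissible with $\xi=0$, $\xi'=2^{-J-1}$, and slack at most $C(J+1)\eta$.*

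## 3 Thompson Sampling with Multiscale Scores

### 3.1 Problem setup

An environment drawn from a prior $\Pi$ assigns a reward law on $[0,1]$, with mean $f_0(x,a)$, to each context $x$ and arm $a\in[K]$, where $K\ge2$. Arms may be dependent under $\Pi$. The context sequence is exogenous and independent of the environment. In round $t$ the learner sees $X_t$, chooses $A_t$, and observes a fresh reward $R_t$. Write $\mathcal H_t$ for the history through round $t$, and set

$$
\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_a f_0(X_t,a)-f_0(X_t,A_t)\Big),\qquad 
\gamma_T=\sup_{\text{policies}}I(f_0;\mathcal H_T).
$$

Exact TS satisfies $\mathbb E[\mathrm{Regret}_T]\le\sqrt{KT\gamma_T/2}$ by the information-ratio argument [2, 3]. The hypotheses of [1] already force bounded rewards (Appendix A.6). We take the reward range as known and rescale it to $[0,1]$.

### 3.2 The MS-TS algorithm

In round $t$, put $J=\lceil\log_4t\rceil$, $n=4^J$, and $L=\log(2Kn)$. Draw a score for each arm independently, by ClipRoll or by Probe, and play an arm with the largest score. The network may receive each arm's own history (disjoint encoding) or the pooled history with arm labels (joint encoding). No warm-up is used.

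**Related work.** ClipRoll builds on predictive resampling [8]. Without clipping, it is an arm-by-arm version of the IRTS-A algorithm of Valdettaro et al. [7], who assume an exact PPD. The shrinking intervals are in the spirit of Lepski's method [9]. Wen et al. [6] and Zhang et al. [5] allow inexact models and pay the square root of the loss of an entire simulated sequence. The loss in [5] is measured offline, whereas ours is measured along the learner's trajectory.

Probe is related to exploration by pseudo-rewards [10], and to the recovery of posterior covariances from a one-row look-ahead [11]. Its marking rule resembles inverse gap weighting [12]. That method also converts prediction error into regret, but it sets its exploration rate from a known bound on the cumulative error. Here such a bound would involve $\gamma_T$, which is unknown for PFN priors.

For general approximate TS, Phan et al. [13] show that small inference errors can cause linear regret. Qin et al. [14] bound the extra regret by a sum of Hellinger distances between action distributions. Huang et al. [15] treat linear bandits under two bounded $\alpha$-divergences. These guarantees require the sampler to stay close to the posterior in a divergence, which a small error in the mean destroys once the posterior has contracted.

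## 4 Bayesian Regret of MS-TS

Let $\ell_{t,a}$ and $\eta_{t,a}$ be the errors (2) for the history $\mathcal H_{t-1}$ and the query $(X_t,a)$. Average them over the arms and over the algorithm's trajectory:

$$
\ell_t=\frac1K\sum_a\mathbb E\,\ell_{t,a},\qquad \eta_t=\frac1K\sum_a\mathbb E\,\eta_{t,a}\le\sqrt{\ell_t/2}.
$$

**Theorem 2 (Bayesian regret with an inexact network).** *Let the prior and the network be arbitrary.*

*(a) MS-TS with ClipRoll satisfies*
$$
\mathbb E[\mathrm{Regret}_T]\le16\sqrt{KT\gamma_T}+C\sqrt{\log(KT)}\,\Big(\sqrt T+\sum_{t=1}^T\sqrt{K\ell_t}\Big).
$$

*(b) For binary rewards, MS-TS with Probe uses $\lceil\log_4t\rceil+2$ forward passes per arm in round $t$ and satisfies*
$$
\mathbb E[\mathrm{Regret}_T]\le C\Big(\sqrt{KT\gamma_T}+\sqrt T+K\log(2T)\sum_{t=1}^T\eta_t\Big).
$$

The proof charges each round's regret to the information that MS-TS itself collects. It never compares two trajectories, so an error is paid for once. The factor $\lambda$ in Definition 1 changes only the constants, while the shifts and slack enter additively, in units of reward.

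**Remark 1 (Loss and information).** By Cauchy–Schwarz, part (a) gives regret
$$\tilde O\Big(\sqrt{KT\big(1+\gamma_T+\textstyle\sum_t\ell_t\big)}\Big).$$
Excess log-loss therefore costs no more than the same amount of information gain, up to a logarithm. If $\ell_t=O(1/t)$, the approximation term is $\tilde O(\sqrt{KT})$. At that accuracy, [1, Proposition 3] gives only $\varepsilon_t=O(1)$, and the bound (1) is of order $T^2$.

**Remark 2 (Real-valued rewards with few passes).** Replacing $R_t$ by a Bernoulli$(R_t)$ variable, as in [16], preserves $f_0$ and does not increase $\gamma_T$. Part (b) thus extends to all bounded rewards, with $\eta_t$ measured against the PPD of the rounded model.

Both approximation terms have the right dependence on $K$, $T$, and the error. Call an algorithm *black-box* if, apart from its bandit observations, it accesses $\Pi$ only by querying the network.

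**Proposition 3 (Lower bound).** *For every $K\ge2$, $T\ge1$, $\Delta\in(0,1/2]$, and black-box algorithm, there are a product prior on binary rewards and a network such that $\gamma_T=0$, $\ell_t\le4\Delta^2/K$, $\eta_t=\Delta/K$, and*
$$
\mathbb E[\mathrm{Regret}_T]\ge\frac{\Delta T}{6}=\frac K6\sum_t\eta_t\ge\frac1{12}\sum_t\sqrt{K\ell_t}.
$$

## 5 Limits of the Original Sampler

Theorem 2 differs from (1) in its benchmark and in its sampler. We now explain both changes. Let $Q_t$ be the action distribution of an algorithm given $(\mathcal H_{t-1},X_t)$, and let $P_t$ be that of exact TS given the same data.

**Proposition 4 (The horizon factor).**

*(a) Every algorithm, including PFN-TS, satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le\sqrt{KT\gamma_T/2}+\sum_t\mathbb E\,\mathrm{TV}(Q_t,P_t).$$

*(b) For every $T$ and $\varepsilon\in(0,1)$, there are a two-arm product prior and a sampler with $\varepsilon_t\le\varepsilon$ such that exact TS has regret at most $1/\varepsilon$ and the sampler has regret at least $T/16$.*

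Part (a) is a total variation counterpart of [14, Theorem 2]. It removes the factor $T-t+1$ for the unmodified algorithm. Part (b), with $\varepsilon=32/T$, shows that a penalty of order $T^2\varepsilon$ is necessary if the benchmark is the actual regret of TS. Simchowitz et al. [17] found a similar quadratic effect for misspecified priors. Removing the factor is not enough, however.

**Proposition 5 (Linear regret of PFN-TS).** *Take two arms, i.i.d. uniform contexts in $\{1,2\}$, Bernoulli rewards, and four independent uniform means. Run PFN-TS with disjoint encoding and the exact PPD. Allow any base $b>1$, any fixed warm-up for which SubCLT is defined, and any fixed floor $V_0\ge0$ on its variance estimate $\hat V$. Then $\mathbb E[\mathrm{Regret}_T]\ge cT$ for some $c>0$ and all $T$, although $\gamma_T\le4\log(T+1)$.*

SubCLT reports zero variance at a context where the prediction has never moved. In a bandit, this can happen because the arm has never been tried there. On the same instance, both versions of MS-TS have regret $O(\sqrt{T\log T})$.

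## 6 Discussion

**Computation.** We count forward passes. Probe has the same $O(\log t)$ count as PFN-TS, but it appends rows that depend on the current context, so cached representations may not be reusable. Our constants are large and unoptimized, and we report no experiments.

**Distribution shift.** The errors $\ell_t$ and $\eta_t$ refer to bandit histories extended by repeated draws at one context. A small pretraining loss on i.i.d. datasets does not by itself control them.

**Extensions.** We leave open whether the logarithms in Theorem 2 can be removed, and whether the bound of part (a) is attainable with $O(\log t)$ passes.

## A Proofs

### A.1 Proof of Theorem 1

**Part 1: ClipRoll.** Let $Q$ be the law of the simulated sequence, and regard each $W_k$ as a function of $Y_{1:k}$ under both $P$ and $Q$. The index $k$ runs over $1,2,4,\dots,n$. Every $W_k$ lies in $[0,1]$, and summing the clipping radii gives

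$$|W_n-W_k|\le4\sqrt{L/k}\quad\text{for every sequence.}\tag{3}$$

*Step 1a: The exact law.* Put $\omega=\sqrt{L/n}$. Conditionally on the response law, Hoeffding's inequality gives
$$P\big(|\bar Y_{2k}-\bar Y_k|>\sqrt{L/k}\big)\le2e^{-4L},\qquad P(|\bar Y_n-\theta|>\omega)\le2e^{-2L}.$$
Outside these events no clipping occurs. Hence
$$\beta:=P(|W_n-\theta|>\omega)\le2(1+\log_2n)e^{-2L}\le2ne^{-2L}.$$

*Step 1b: The separation time.* Let $\mathcal F_k=\sigma(Y_{1:k})$, and let $\phi_k,\psi_k$ be the densities of $P,Q$ on $\mathcal F_k$ with respect to $P+Q$. Let $\tau$ be the first $k$ at which one density exceeds twice the other, with $\tau=\infty$ if there is none. On $\{\tau\le k\}$,
$$(\sqrt{\phi_\tau}-\sqrt{\psi_\tau})^2\ge(1-2^{-1/2})^2\max(\phi_\tau,\psi_\tau)\ge\tfrac1{12}\max(\phi_\tau,\psi_\tau).$$
The stopped densities are the densities on $\mathcal F_{\tau\wedge k}$. We apply $\int(\sqrt\phi-\sqrt\psi)^2\le\mathrm{KL}$ on that $\sigma$-field, followed by data processing and the chain rule:
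$$\max\{P(\tau\le k),Q(\tau\le k)\}\le12\,\mathrm{KL}(P|_{\mathcal F_k}\,\|\,Q|_{\mathcal F_k})\le12k\ell.$$

*Step 1c: Change of measure.* Put $\zeta=12\sqrt{L/\tau}$. We claim that, for every Borel set $B$,

$$Q\big([W_n-\zeta,W_n+\zeta]\subseteq B\big)\le2P(W_n\in B),\tag{4}$$

and that the same holds with $P$ and $Q$ exchanged.

The claim is trivial if $[0,1]\subseteq B$, so assume otherwise. The event on the left then forces $\tau>1$. Let $I_k=[W_k-4\sqrt{L/k},W_k+4\sqrt{L/k}]$ for $k<n$, and let $I_n=\{W_n\}$. Let $\sigma$ be the first $k$ with $I_k\subseteq B$.

If $1<\tau\le n$, then (3) and $8\sqrt2<12$ give $I_{\tau/2}\subseteq[W_n-\zeta,W_n+\zeta]$. If $\tau=\infty$, the latter interval is $I_n$. So the event in (4) implies $\sigma<\tau$. The event $\{\sigma=k<\tau\}$ lies in $\mathcal F_k$, and $\psi_k\le2\phi_k$ on it. Summing over $k$ gives $Q(\sigma<\tau)\le2P(\sigma<\infty)$. By (3), $\sigma<\infty$ implies $W_n\in B$. This proves (4), and the argument is symmetric in $P$ and $Q$.

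*Step 1d: Admissibility.* Take both shifts equal to $\omega+\zeta$, under $Q$ for $\xi$ and under $P$ for $\xi'$. By (4) and Chebyshev's inequality,
$$Q(|W_n-\mu|>u+\omega+\zeta)\le2P(|W_n-\mu|>u+\omega)\le2v/u^2+2\beta\,\mathbf 1\{u\le1\}.$$
For $y\in[0,1]$, the exchanged form of (4) gives
$$P(\theta>y+\omega+\zeta)\le P(W_n>y+\zeta)+\beta\le2Q(W_n>y)+\beta.$$
For other $y$, (L) holds trivially with $\delta'(y)=0$. The slack is at most $3\beta$, which proves (a).

**Part 2: Probe.** Let $B_j=\{\theta:|\theta-\hat\mu|\le g_j\}$ and $w_j=\nu(B_j\setminus B_{j+1})$. Let $\pi_j$ be the probability that scale $j$ is marked. We first prove

$$\pi_j\le C(v/g_j^2+\eta/g_j),\tag{5}$$

$$w_j\le C(\pi_j+\eta/g_j)\quad\text{whenever }\nu(B_j)\ge1/2.\tag{6}$$

Both statements are unchanged by exchanging the labels, so assume $\hat\mu\le1/2$. Write $g=g_j$ and $w=w_j$.

*Step 2a: Reduction.* If $\eta>g/4$, both statements are trivial. Assume $\eta\le g/4$, so that $|\hat\mu-\mu|\le g/4$. If $\nu(B_j)<1/2$, then $v\ge\frac12(3g/4)^2$ and (5) is again trivial. We may therefore also assume $\nu(B_j)\ge1/2$.

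Let $Z$ be the number of ones in the probe. Let $P(z)$ be the probability under $P$ of $z$ ones among $Y_{1:k}$, and let $m(z)$ be the exact predictive mean after such a string. Steps 2b and 2c establish three facts, the first two for every possible value $z$ of $Z$:

- (i) $\Pr(Z=z)\le CP(z)$.
- (ii) $|m(z)-\mu|\le Cv/g$.
- (iii) $s:=\mathbb E\min\{g,|m(Z)-\hat\mu|\}\ge gw/C-\eta$.

Given its number of ones, a string is uniformly ordered under both the probe law and $P$. So (i) and (2) give $\mathbb E|\hat\mu_j-m(Z)|\le C\eta$, and hence $|g\pi_j-s|\le C\eta$. Then (ii) yields (5), and (iii) yields (6).

For any function $\Lambda$ proportional to the likelihood $\theta^z(1-\theta)^{k-z}$, Bayes' rule gives

$$m(z)-\mu=\frac{\mathbb E_\nu[(\theta-\mu)(\Lambda(\theta)-\Lambda(\mu))]}{\mathbb E_\nu\Lambda(\theta)}.\tag{7}$$

*Step 2b: Coarse scales, $g\ge\hat\mu/2$.* Here $Z=0$, and we take $\Lambda(\theta)=(1-\theta)^k$. If $k=1$, then $k\mu\le3/4$. If $k\ge2$, then $k=1/(8g)$ and $\mu\le9g/4$, so the same bound holds. Thus $P(0)=\mathbb E_\nu\Lambda\ge1-k\mu\ge1/4$, which is (i). Since $|\Lambda'|\le k\le1/g$, (7) gives (ii).

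Because $\Lambda$ is decreasing, the integrand in the numerator of (7) is nonpositive. For $\theta\in B_j\setminus B_{j+1}$ we have $|\theta-\mu|\ge g/4$ and $\theta,\mu\le3g$. Between these two points, Bernoulli's inequality gives $|\Lambda'|\ge k(1-3g(k-1))\ge k/2$. Therefore
$$\mu-m(0)\ge w\,(k/2)\,(g/4)^2\ge gw/256,$$
which implies (iii).

*Step 2c: Fine scales, $g<\hat\mu/2$.* Now $\hat\mu/g^2>8$, so
$$\hat\mu/g^2\le k\le\tfrac98\hat\mu/g^2,\qquad kg>2.$$
The number $N$ of possible values of $Z$ satisfies $N-1\ge2kg-2\ge kg$, and each value lies in $[1,k-1]$.

Put $y=z/k$ and $\Lambda(\theta)=\exp(-k\,\mathrm{kl}(y,\theta))\le1$, where $\mathrm{kl}$ is the Bernoulli divergence. On $B_j$ we have $\theta(1-\theta)\ge3\hat\mu/8$ and $|y-\theta|\le2g$. Using $\mathrm{kl}(y,\theta)\le(y-\theta)^2/(\theta(1-\theta))$, we obtain

$$\Lambda\ge\alpha:=e^{-12},\qquad|\Lambda'|=\frac{k|y-\theta|}{\theta(1-\theta)}\Lambda\le\frac6g\qquad\text{on }B_j.\tag{8}$$

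In particular, $\mathbb E_\nu\Lambda\ge\alpha/2$.

For (i), use the bound $\binom kz y^z(1-y)^{k-z}\ge(8z(1-y))^{-1/2}$, valid for $1\le z\le k-1$ [18, Lemma 17.5.1]. Since $z\le\frac32k\hat\mu\le\frac32(kg)^2\le\frac32N^2$,
$$P(z)=\binom kz y^z(1-y)^{k-z}\,\mathbb E_\nu\Lambda\ge\frac{\alpha}{7N}.$$

For (ii), note that $|\Lambda(\theta)-\Lambda(\mu)|\le6|\theta-\mu|/g$ for all $\theta$. On $B_j$ this follows from (8). Off $B_j$ it follows from $|\theta-\mu|\ge3g/4$ and $0\le\Lambda\le1$. Now apply (7).

For (iii), we may assume $3s<g/4$. Suppose $z$ and $z+1$ are both possible values. Let $\nu^\circ$ be the posterior after $z$ ones and $k-1-z$ zeros, with mean $m^\circ$ and variance $v^\circ$. One more observation gives

$$m(z+1)=m^\circ+\frac{v^\circ}{m^\circ},\qquad m(z)=m^\circ-\frac{v^\circ}{1-m^\circ}.\tag{9}$$

Thus $m(z)\le m^\circ\le m(z+1)$. By the definition of $s$, one of the lowest $\lceil N/3\rceil$ values, say $z_-$, satisfies $|m(z_-)-\hat\mu|\le3s$. So does one of the highest $\lceil N/3\rceil$ values, say $z_+$. Moreover $z_+-z_-\ge(N-1)/3\ge kg/3$.

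Fix $z_-\le z<z_+$. Monotonicity gives $|m^\circ-\hat\mu|\le3s<g/4$, so $m^\circ\le\frac98\hat\mu\le\frac9{16}$. By (8) and $\Lambda\le1$, the posterior after $z$ ones and $k-z$ zeros gives mass at least $\alpha w$ to $B_j\setminus B_{j+1}$. Its density with respect to $\nu^\circ$ is $(1-\theta)/(1-m^\circ)\le16/7$. Hence $\nu^\circ(B_j\setminus B_{j+1})\ge\frac7{16}\alpha w$. Every point of that set is at least $g/4$ from $m^\circ$, so (9) gives
$$m(z+1)-m(z)\ge\frac{v^\circ}{m^\circ}\ge\frac7{16}\alpha w\cdot\frac{g^2}{16}\cdot\frac8{9\hat\mu}\ge\frac{\alpha w}{42k}.$$
Summing over $z$ yields $6s\ge m(z_+)-m(z_-)\ge\alpha gw/126$, which proves (iii).

*Step 2d: Admissibility.* Since $|\tilde r-\mu|\le G+\eta$, (5) gives
$$\Pr(|\tilde r-\mu|>u)\le\mathbf 1\{u<2\eta\}+\sum_{j:\,g_j>u/2}\pi_j\le\frac{Cv}{u^2}+\mathbf 1\{u<2\eta\}+C\eta\sum_{j=0}^J\frac{\mathbf 1\{u<2g_j\}}{g_j}.$$
The last two terms integrate to at most $C(J+1)\eta$. This is (U).

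Condition (L) is trivial unless $u=y-\hat\mu\in[0,1)$. For such $u$, let $j\le J$ be the largest index with $g_j>u$. Then $u+2^{-J-1}\ge g_{j+1}$, so
$$\nu(\theta>y+2^{-J-1})\le\sum_{i\le j}w_i.$$
Let $j^*\le J$ be the largest index with $\nu(B_{j^*})\ge1/2$, which exists because $\nu(B_0)=1$. If $j>j^*$, then $\sum_{i\le j^*}w_i>1/2$. In either case,
$$\sum_{i\le j}w_i\le\min\Big\{1,\;2\sum_{i\le j\wedge j^*}w_i\Big\}.$$

Independent events with probabilities $a_i$ satisfy

$$\Pr(\text{at least one occurs})\ge1-e^{-\sum_ia_i}\ge\tfrac12\min\Big\{1,\sum_ia_i\Big\}.\tag{10}$$

Applying (6), and then (10) to the marks at scales $0,\dots,j$, we get
$$\nu(\theta>y+2^{-J-1})\le C\Pr(\tilde r>y)+C\eta\sum_{i=0}^J\frac{\mathbf 1\{0\le u<g_i\}}{g_i}.$$
The last term integrates to $C(J+1)\eta$. This is (L). ∎

### A.2 Proof of Theorem 2

Condition on $(\mathcal H_{t-1},X_t)$. Let $\theta_a=f_0(X_t,a)$, with posterior mean $\mu_a$ and variance $v_a$, and let $q_a$ be the probability of playing $a$. The action is conditionally independent of the environment. The conditional regret $r_t$ and the quantity we compare it with are
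$$r_t=\mathbb E\max_a\theta_a-\sum_aq_a\mu_a,\qquad S_t=\sum_a\sqrt{q_av_a}.$$

*Step 1: Information.* This step follows [2, 3] and holds for every algorithm. Pinsker's inequality, applied to the laws of $R_t$ with and without conditioning on $f_0$, gives
$$2\,\mathbb E\sum_aq_av_a\le I(f_0;R_t\mid\mathcal H_{t-1},X_t,A_t).$$
By the chain rule, the right-hand sides sum to at most $\gamma_T$. Cauchy–Schwarz then gives

$$\sum_{t=1}^T\mathbb E S_t\le\sqrt{KT\gamma_T/2}.\tag{11}$$

*Step 2: One round.* Suppose the scores are independent and $\lambda$-admissible, with shifts $\xi_a,\xi'_a$ and slacks $\epsilon_a$. Place the $\xi'_a$ on a common space by drawing each from its conditional law given $\theta_a$. Put
$$D=\mathbb E\max_a\xi_a+\mathbb E\max_a\xi'_a+\sum_a\epsilon_a.$$
We claim that

$$r_t\le8\lambda^{3/2}S_t+(1+4\lambda)D.\tag{12}$$

For any event $E$ of probability $q$, integrating (U) gives

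$$\mathbb E\big[(|\tilde r_a-\mu_a|-\xi_a)_+\mathbf 1_E\big]\le\int_0^\infty\min\{q,\lambda v_a/u^2\}\,du+\epsilon_a=2\sqrt{\lambda qv_a}+\epsilon_a.\tag{13}$$

Let $M=\max_a\tilde r_a$ and $\bar\mu=\sum_aq_a\mu_a$. Taking $E=\{A_t=a\}$ in (13) and summing over $a$,
$$\mathbb E[M-\bar\mu]=\mathbb E[\tilde r_{A_t}-\mu_{A_t}]\le2\sqrt\lambda\,S_t+D.$$
Since $M\ge\sum_aq_a\tilde r_a$ and $q_a\le\sqrt{q_a}$, (13) with $q=1$ also gives
$$\mathbb E(\bar\mu-M)_+\le\sum_aq_a\,\mathbb E|\tilde r_a-\mu_a|\le2\sqrt\lambda\,S_t+D.$$
Adding the two bounds, $\mathbb E(M-\bar\mu)_+\le4\sqrt\lambda\,S_t+2D$.

Next, a union bound, (L), and (10) give
$$\Pr\Big(\max_a(\theta_a-\xi'_a)>y\Big)\le\min\Big\{1,\lambda\sum_a\Pr(\tilde r_a>y)\Big\}+\sum_a\delta'_a(y)\le2\lambda\Pr(M>y)+\sum_a\delta'_a(y).$$
Integrating over $y>\bar\mu$ yields $r_t\le2\lambda\,\mathbb E(M-\bar\mu)_++D$, which proves (12).

*Step 3: The two samplers.* For ClipRoll, $\lambda=2$. The choice $L=\log(2Kn)$ gives $\sum_a\epsilon_a\le1/n$. Put $\Sigma=\sum_a\ell_{t,a}$. By Theorem 1(a) and a union bound, each expected maximum in $D$ is at most
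$$\sqrt{L/n}+\sum_{k=1,2,4,\dots,n}12\sqrt{L/k}\,\min\{1,12k\Sigma\}\le\sqrt{L/n}+C\sqrt{L\Sigma}.$$
The last step splits the sum at $k=1/\Sigma$ into two geometric series. We have $t\le n<4t$ and $\mathbb E\sqrt\Sigma\le\sqrt{K\ell_t}$. Summing (12) and using (11) proves (a), with leading constant $8\cdot2^{3/2}/\sqrt2=16$.

For Probe, Theorem 1(b) gives $\lambda=C$ and $D\le t^{-1/2}+C(J+1)\sum_a\eta_{t,a}$. Summing (12) proves (b). ∎

### A.3 Proof of Proposition 3

Let contexts be i.i.d. uniform on $[T]$. For a map $h:[T]\to[K]$, let $\Pi_h$ be the point mass at the Bernoulli environment with $f_0(x,a)=\frac12+\Delta\mathbf 1\{a=h(x)\}$. This is a product prior with $\gamma_T=0$. Let the network always return Bernoulli$(1/2)$. Then $\eta_t=\Delta/K$ and $\ell_t=\mathrm{kl}(\frac12+\Delta,\frac12)/K\le4\Delta^2/K$.

Draw $h$ uniformly. The network carries no information about it. Each context is new with probability $(1-1/T)^{t-1}\ge1/e$, and at a new context the algorithm misses $h(X_t)$ with probability $1-1/K\ge1/2$. The regret averaged over $h$ is at least $\Delta T/(2e)\ge\Delta T/6$, so some $h$ attains this bound. ∎

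### A.4 Proof of Proposition 4

(a) Use the notation of A.2. Couple an action $A\sim Q_t$ with a posterior draw $\tilde\theta$ so that $A$ maximizes $\tilde\theta$ except with probability at most $\mathrm{TV}(Q_t,P_t)$. By Cauchy–Schwarz,
$$r_t\le\mathrm{TV}(Q_t,P_t)+\sum_a\mathbb E\big[(\tilde\theta_a-\mu_a)\mathbf 1\{A=a\}\big]\le\mathrm{TV}(Q_t,P_t)+S_t.$$
Now apply (11).

(b) Contexts are i.i.d., equal to $0$ with probability $1/2$ and otherwise uniform on $[T]$. Rewards are noiseless, and arm 1 always pays $1/2$. Let $U_1,\dots,U_T$ be fair bits and let $U_0\sim\mathrm{Bernoulli}(\varepsilon)$, all independent. Set
$$f_0(i,2)=U_i\quad(i\ge1),\qquad f_0(0,2)=\tfrac34U_0+\tfrac14\sum_{i=1}^T2^{-i}U_i.$$
Playing arm 2 at context $0$ reveals the whole environment, and it is optimal there exactly when $U_0=1$. Until this play occurs, TS makes it with probability $\varepsilon/2$ in each round. Every gap is at most $1/2$, so TS has regret at most $1/\varepsilon$.

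Let the sampler agree with TS, except that it plays arm 1 at context $0$ whenever the history contains no such play. Then $\varepsilon_t\le\varepsilon$, and the revealing play never occurs. Each round brings a new nonzero context with probability $\frac12(1-\frac1{2T})^{t-1}\ge\frac14$. At such a context either arm has expected regret $1/4$. ∎

### A.5 Proof of Proposition 5

Recall the sampler of [1]. Its grid is $t_0=2$, $t_{j+1}=\max(t_j+1,\lfloor bt_j\rfloor)$. For a given arm, let $s=t_J$ be the last grid point not exceeding its number of pulls, and let $m_i(x)$ be the predictive mean after its first $i$ pulls. The score is drawn from $\mathcal N(m_s(x),\max(\hat V,V_0)/s)$, where
$$\hat V=\frac1J\sum_{j=1}^J\frac{t_jt_{j-1}}{t_j-t_{j-1}}\big(m_{t_j}(x)-m_{t_{j-1}}(x)\big)^2.$$

Consider an auxiliary run that always plays $A_t=X_t$, using the same contexts and reward sequences as PFN-TS. Let $E$ be the event that:

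- in each warm-up round, the context equals the scheduled arm;
- $f_0(a,a)\in[0.7,0.8]$ for both $a$, and $f_0(x,a)\ge0.9$ for $x\ne a$;
- in the auxiliary run, each arm $a$ has $m_i(a)\ge0.6$ for all $i\ge1$.

If $N_i$ counts the arm's successes, the last condition reads $N_i-0.6i\ge0.2$. Under the second condition this random walk has positive drift. With positive probability its first step is $0.4$ and it never falls below that level. Hence $\Pr(E)>0$.

In the auxiliary run, arm $a$ has data only at context $a$. At the other context its predictive mean stays at $1/2$, and $\hat V=0$. At context $a$, almost surely $|m_i(a)-f_0(a,a)|=O(i^{-1/3})$. The weights in $\hat V$ are $O(t_{j-1})$, so $\hat V=O(s^{1/3})$. Both arms have $s$ of order $t$ almost surely. Thus both score variances are $O(t^{-2/3})$, with random but finite constants.

After the warm-up, let $\beta_t$ be the probability that PFN-TS, given the auxiliary history and $X_t$, plays $A_t\ne X_t$. On $E$ the two Gaussian means differ by at least $0.1$ in favor of arm $X_t$. So $\beta_t\le1/2$, and the Gaussian tail bound gives $\sum_t\beta_t<\infty$ almost surely. The probability that $E$ holds and PFN-TS follows the auxiliary run forever is therefore
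$$\mathbb E\Big[\mathbf 1_E\prod_t(1-\beta_t)\Big]>0.$$
On this event every round has regret at least $0.1$.

Finally, any history of length $T$ is a randomized function of the first $T$ rewards of the four context–arm pairs. Their four sums are sufficient for $f_0$, so $\gamma_T\le4\log(T+1)$. ∎

### A.6 Boundedness under the hypotheses of Tan et al.

Theorem 2 of [1] assumes independent arms, noise bounded by $B$, and $\mathbb E[|f_0(x,a)-f_0(x,a')|\mid\mathcal D]\le2B_R$ for all finite histories. Fix $x$ and $a\ne a'$, and let $\mathcal D$ contain more and more observations of both arms at $x$. The sample means identify both values, so martingale convergence gives $|f_0(x,a)-f_0(x,a')|\le2B_R$ almost surely.

Let $l_a$ and $u_a$ be the essential infimum and supremum of $f_0(x,a)$. Independence gives $u_a-l_{a'}\le2B_R$ for $a\ne a'$. Hence $u_a-l_a\le(u_a-l_{a'})+(u_{a'}-l_a)\le4B_R$. At each context, all rewards therefore lie in a deterministic interval of length $4B_R+2B$.
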